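# An Approximation Threshold for Minimum-Cost Supporting Sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Frank and Tardos showed how to find a minimum-cost set that supports one intersecting supermodular function with respect to a matroid. For $t$ such functions and a polymatroid whose elements have rank at most $\ell$, their theorem yields an $\ell t$-approximation. We prove that for all fixed $\ell,t$ with $\ell t\ge2$, achieving any smaller constant factor is NP-hard, already for costs 0 and 1. Among the consequences is the exact threshold $t$ for raising the connectivity from each of $t\ge2$ sources of a digraph from $K-1$ to $K$ at minimum cost, where $K$ is part of the input. Another is the exact threshold $\ell$ for directed fixed-charge flows with integer capacities at most $\ell\ge2$.

## 1. INTRODUCTION

In unifying theorems of Rado and Lovász, A. Frank and É. Tardos [9] introduced supporting sets and showed that a cheapest one can be found in polynomial time. Their data are one matroid and one intersecting supermodular function, and they point to two possible extensions. The first replaces the matroid by a polymatroid. As they observe, this includes matroid matching, so an exact algorithm is out of reach. The second, suggested by Schrijver's colouring theorem [17], admits another supermodular function. This note determines how well the minimum-cost problem can be approximated after either or both extensions. Unless P = NP, nothing beats repeated use of the original theorem.

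The main application in [9] is to finding a cheapest subgraph with $K$ openly disjoint paths from one source to every other node. (See [8] for a later treatment by matroid intersection.) With $t$ sources, the union of $t$ optimal solutions costs at most $t$ times the optimum. We show that this factor is best possible for every fixed $t$, when $K$ is part of the input. The same holds for edge-disjoint paths, and also when the paths are required to a single target only.

With its edges reversed, the single-target problem is known as the $K$-connected directed Steiner tree problem. Cheriyan, Laekhanukit, Naves, and Vetta [4] proved it APX-hard for $t=2$. Liao, Chen, Laekhanukit, and Zhang [14] obtained the lower bound $\Omega(t/\log t)$ assuming NP $\ne$ ZPP, and $\Omega(t)$ under a strong planted clique hypothesis. Our bound is $t-\varepsilon$, assuming only P $\ne$ NP.

For directed fixed-charge flows with unbounded capacities, strong lower bounds are due to Even, Kortsarz, and Slany [6]; see also [3]. We obtain the exact factor for each bound on the capacities. For instance, with capacities 1 and 2 the factor 2 cannot be improved.

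We write $[k]=\{1,\dots,k\}$, and $g(X)=\sum_{x\in X}g(x)$ for a function $g$ on elements. In a bipartite graph $(A,B;E)$, the set of neighbours of $X\subseteq A$ along $F\subseteq E$ is $\Gamma_F(X)$. A problem is *NP-hard to approximate within $\rho$* if it is NP-hard, given an instance and a number $\tau$, to tell whether the optimum is at most $\tau$ or greater than $\rho\tau$.

A function $p:2^S\to\mathbb Z\cup\{-\infty\}$ with $p(\emptyset)=0$ is *intersecting supermodular* if $p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y)$ whenever $X\cap Y\ne\emptyset$. An *$\ell$-polymatroid function* is an integer-valued monotone submodular function $b$ with $b(\emptyset)=0$ and $b(\{s\})\le\ell$ for all $s\in S$. For $\ell=1$ these are the matroid rank functions. Given intersecting supermodular functions $p_1,\dots,p_t\le b$, call $T\subseteq S$ *supporting* if
$$
b(T\cap X)\ge p_i(X)\qquad\text{for all }X\subseteq S,\ i\in[t]. \tag{1.1}
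$$

In the algorithmic statements, functions are given by evaluation oracles. If $p_i$ takes the value $-\infty$, we also assume that, for each $s$, the lattice $\{X:s\in X,\ p_i(X)>-\infty\}$ is given in the usual compact form. The submodular minimizations required in [9] can then be carried out in polynomial time [10].

**THEOREM 1.1** (A. Frank and É. Tardos [9]). *If $\ell=t=1$, a supporting set of minimum cost can be found in polynomial time for any nonnegative cost function on $S$.*

(Their additional assumption $p_1(\{s\})\ge0$ is met by raising negative singleton values to 0.) Our main result is the following.

**THEOREM 1.2.** *Fix positive integers $\ell,t$ with $\ell t\ge2$, and let $0<\varepsilon<1$.*

(a) *For nonnegative costs, a supporting set costing at most $\ell t$ times the minimum can be found in polynomial time.*

(b) *The minimum cost is NP-hard to approximate within $\ell t-\varepsilon$. This holds even if the costs are 0 or 1, the $p_i$ are fully supermodular, and all functions are given by explicit formulas.*

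Part (a) is quickly proved. Put $\hat X=X\times[\ell]$ for $X\subseteq S$. By a construction of Helgason [11],
$$
r(Y)=\min\{b(X)+|Y-\hat X|:X\subseteq S\}
$$
is a matroid rank function on $\hat S$ with $r(\hat X)=b(X)$. Let $\hat p_i(\hat X)=p_i(X)$, let $\hat p_i=-\infty$ on all other sets, and give each copy of $s$ the cost of $s$.

If $T$ is optimal for (1.1), then $\hat T$ is supporting for $r$ and $\hat p_i$. Hence Theorem 1.1 finds a supporting set $Y_i$ for this pair costing at most $\ell$ times as much as $T$. Its projection $T_i$ to $S$ satisfies $b(T_i\cap X)\ge r(Y_i\cap\hat X)\ge p_i(X)$, so $T_1\cup\dots\cup T_t$ is as required.

Part (b) is proved in Section 3. It uses elements of cost 0, as Theorems 2.2 and 3.2 of [9] do. We make no claim about the case where all costs are 1, or about the degree-constrained problems of [9].

The hardness result we start from concerns label cover. A *game* consists of permutations $\sigma_1,\dots,\sigma_D$ of $[n]$ and maps $\pi_{v,d}:[R]\to[R]$ for $v\in[n]$, $d\in[D]$. Functions $f,g:[n]\to[R]$ *satisfy* the pair $(v,d)$ if $\pi_{v,d}(f(v))=g(\sigma_d(v))$. The *value* of the game is the largest fraction of pairs that can be satisfied simultaneously.

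**THEOREM 1.3** (S. Arora et al. [1], R. Raz [16]; see U. Feige [7]). *For every $\delta>0$ there are integers $D,R$ such that it is NP-hard to distinguish games of value 1 from games of value at most $\delta$ with these parameters.*

The usual formulation has a biregular bipartite graph with constant degrees. To obtain the form above, replace the nodes by constant numbers of twins so that the two sides have equal size. This does not change the value. Then split the resulting regular graph into perfect matchings.

## 2. THE CONSTRUCTION

A *$\Delta$-network* is an acyclic digraph on a node set $S\cup\{z\}$, with parallel edges allowed, together with disjoint nonempty sets $Q_1,\dots,Q_N\subseteq S$ called *gates*. Its edges have colours from $[\Delta]$. No edge leaves $z$, and exactly one edge of each colour leaves each node of $S$. We further require:

$(*)$ Two monochromatic paths of the same colour that start in different gates have no common node in $S$.

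A *routing* is a family of $\Delta N$ edge-disjoint paths ending at $z$, with $\Delta$ of them starting in each gate. The paths may change colour. The *size* of a routing is the number of nodes of $S$ that it meets. A routing is *pure* if it has one monochromatic path of each colour from each gate. By $(*)$, a pure routing always exists.

**THEOREM 2.1.** *Fix $\Delta\ge2$ and $0<\varepsilon<1$. Given a $\Delta$-network and an integer $\tau$, it is NP-hard to distinguish the following cases:*

(i) *there is a pure routing of size $\tau$;*

(ii) *every routing has size greater than $(\Delta-\varepsilon)\tau$.*

The difficulty is that (ii) concerns paths that change colour. This is needed for polymatroids, where units of flow meeting at a node cannot be told apart. We shall pass the paths through sparse graphs, in which they can save an appreciable number of nodes only by travelling in large groups. These graphs are linked as in the multilayered label cover of Dinur, Guruswami, Khot, and Regev [5]. If the game has small value, few paths can then belong to a large group twice.

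The sparse graphs come from a standard counting argument, of the kind introduced by Pinsker [15].

**LEMMA 2.2.** *Let $\Delta,h\ge2$ be integers and $\eta=1/h$. There is a $\gamma>0$ such that for every positive integer $m$ there are permutations $\rho_{i,\alpha}$ of $[m]$, for $i\in[h-1]$ and $\alpha\in[\Delta]$, with the following property. In the digraph on $[h]\times[m]$ with edges*
$$
(i,\omega)\to(i+1,\rho_{i,\alpha}(\omega)),
$$
*every set of $k\le\gamma m$ nodes spans at most $(1+\eta)k$ edges, counted with multiplicity.*

*Proof.* Take $\gamma\le1/2$ so small that $2^{\Delta+1}eh(2\gamma)^\eta\le1/3$. Choose the permutations independently and uniformly at random.

Fix a set $Z$ of $k$ nodes, where $1\le k\le\gamma m$. There are at most $2^{\Delta k}$ ways to specify, by tail and colour, $\lceil(1+\eta)k\rceil$ edges with tails in $Z$. Expose their heads one at a time. Each head falls in $Z$ with conditional probability at most $k/(m-k)\le2k/m$. Thus the probability that some $k$-element set violates the assertion is at most
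$$
\left(\frac{ehm}{k}\right)^k2^{\Delta k}\left(\frac{2k}{m}\right)^{(1+\eta)k}
=\left(2^{\Delta+1}eh\left(\frac{2k}{m}\right)^{\eta}\right)^k\le3^{-k}.
$$
The sum over $k$ is less than 1. ∎

*Proof of Theorem 2.1.* We first fix the constants. Choose $h\ge2$ so large that $\eta=1/h$ satisfies
$$
\Delta\,\frac{(1-\eta)^3}{1+\eta}>\Delta-\varepsilon. \tag{2.1}
$$
Take $\gamma$ from Lemma 2.2 and put
$$
L=\Delta^{h^2},\qquad M=\lceil Lh/\gamma\rceil,\qquad \delta=\frac{\eta}{Lh^2M^2}. \tag{2.2}
$$
Let $D,R$ be given by Theorem 1.3 for this $\delta$, and consider a game with these parameters. The network also depends on an integer $m$, on permutations $\rho_{i,\alpha}$ from Lemma 2.2, and on functions $\varphi_1,\dots,\varphi_{h-1}:[m]\to[D]$. These will be fixed in Claim 1.

The nodes of $S$ are the tuples
$$
(j,i,v,\omega,a),\qquad j,i\in[h],\quad v\in[n]^{h-1},\quad \omega\in[m],\quad a\in[R]^{h-1}.
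$$
We call $j$ the *block* of the node, $(j,i)$ its *layer*, $(v,\omega)$ its *address*, and $a$ its *label*. The edge of colour $\alpha$ leaving this node is defined as follows.

1. If $i<h$, it goes to $(j,i+1,v,\rho_{i,\alpha}(\omega),a)$.
2. If $i=h$ and $j<h$, it goes to $(j+1,1,v',\omega,a')$. Here $v',a'$ agree with $v,a$ outside coordinate $j$, and with $d=\varphi_j(\omega)$ we have
$$
v'_j=\sigma_d(v_j),\qquad a'_j=\pi_{v_j,d}(a_j).
$$
3. If $i=j=h$, it goes to $z$.

There are $N=n^{h-1}m$ addresses. For each address, the nodes of layer $(1,1)$ with that address form a gate. Put $\tau=Nh^2$.

The edges of one colour between consecutive layers induce a permutation of the addresses, and this permutation does not depend on the labels. In particular $(*)$ holds.

The *word* of a path from a gate to $z$ is the sequence of colours of its first $h^2-1$ edges. There are $L/\Delta$ words. Suppose a path has word $\kappa$ and starts at address $(v,\omega)$. At the end of block $j$, the second component of its address is $\theta^\kappa_j(\omega)$, where $\theta^\kappa_j$ is a product of permutations $\rho_{i,\alpha}$ determined by $\kappa$. Hence the successive values of $d$ used by the path in rule 2 form the vector
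$$
d^\kappa(\omega)=\bigl(\varphi_1(\theta^\kappa_1(\omega)),\dots,\varphi_{h-1}(\theta^\kappa_{h-1}(\omega))\bigr).
$$

**CLAIM 1.** *One can choose $m$, the $\rho_{i,\alpha}$, and the $\varphi_j$, depending only on $\Delta,h,D$, so that for every word $\kappa$ the map $d^\kappa$ takes each value at most $2m/D^{h-1}$ times.*

*Proof.* For a given $m$, fix permutations as in Lemma 2.2, and choose all values $\varphi_j(\omega)$ independently and uniformly. For fixed $\kappa$, the $m$ vectors $d^\kappa(\omega)$ are independent and uniform in $[D]^{h-1}$, because each $\theta^\kappa_j$ is a permutation. By Chebyshev's inequality, a given value occurs more than $2m/D^{h-1}$ times with probability at most $D^{h-1}/m$. The numbers of words and values do not depend on $m$, so any sufficiently large $m$ will do. ∎

These data are constants, so the network can be built in polynomial time.

Suppose first that $f,g$ satisfy every pair of the game. Let $T$ consist of the nodes $(j,i,v,\omega,a)$ with
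$$
a=\bigl(g(v_1),\dots,g(v_{j-1}),f(v_j),\dots,f(v_{h-1})\bigr).
$$
It contains one node for each layer and address, so $|T|=\tau$. Every edge with tail in $T$ has its head in $T\cup\{z\}$. The monochromatic paths starting at the nodes of $T$ in the first layer form a pure routing that meets $S$ exactly in $T$. Thus (i) holds.

Suppose now that the game has value at most $\delta$, and fix any routing. The nodes with given $j,v,a$ form a *cell*, which induces a copy of the digraph of Lemma 2.2. Each path meets exactly one cell of each block, and uses $h$ nodes and $h-1$ edges of that cell. The *load* of a cell is the number of paths meeting it. Call a cell *heavy* if its load exceeds $\gamma m/h$, and *light* otherwise. Let $\Lambda_j(v)$ be the set of labels $a$ for which the cell $(j,v,a)$ is heavy.

**CLAIM 2.** *$|\Lambda_j(v)|\le M$ for all $j$ and $v$.*

*Proof.* The word of a path and its address in any one layer determine its gate. Each gate starts $\Delta$ paths, so at most $(L/\Delta)\Delta=L$ paths visit a given address in a given layer. The cells with given $j,v$ therefore have total load at most $Lm$, and at most $Lh/\gamma$ of them are heavy. ∎

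**CLAIM 3.** *At most $\eta N$ paths meet more than one heavy cell.*

*Proof.* For $v\in[n]^{h-1}$, $d\in[D]^{h-1}$, and $j\in[h]$, write
$$
v^{(j)}=\bigl(\sigma_{d_1}(v_1),\dots,\sigma_{d_{j-1}}(v_{j-1}),v_j,\dots,v_{h-1}\bigr).
$$
Fix $j<j'$. Call $(v,d)$ *bad* if there are $a\in\Lambda_j(v^{(j)})$ and $a'\in\Lambda_{j'}(v^{(j')})$ with $\pi_{v_j,d_j}(a_j)=a'_j$.

We show that the fraction of bad pairs is at most $M^2\delta$. Fix $v_k$ and $d_k$ for all $k\ne j$. Then $v^{(j)}$ is a function of $v_j$ alone, and $v^{(j')}$ is a function of $\sigma_{d_j}(v_j)$ alone. Define $f(v_j)$ as the $j$th coordinate of a uniformly random member of $\Lambda_j(v^{(j)})$. Independently, define $g(\sigma_{d_j}(v_j))$ as the $j$th coordinate of a uniformly random member of $\Lambda_{j'}(v^{(j')})$. Use an arbitrary value where the set is empty.

By Claim 2, each $(v_j,d_j)$ for which $(v,d)$ is bad is satisfied with probability at least $M^{-2}$. Since the game has value at most $\delta$, such pairs form a fraction at most $M^2\delta$. Averaging over the fixed coordinates gives the asserted bound.

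Now let a path start at $(v,\omega)$ and have word $\kappa$, and put $d=d^\kappa(\omega)$. In blocks $j$ and $j'$ it meets cells $(j,v^{(j)},a)$ and $(j',v^{(j')},a')$. The $j$th coordinate of its label changes only at the end of block $j$, so $a'_j=\pi_{v_j,d_j}(a_j)$. If both cells are heavy, then $(v,d)$ is bad.

By Claim 1, for fixed $\kappa$ the number of addresses $(v,\omega)$ with $(v,d^\kappa(\omega))$ bad is at most
$$
M^2\delta\,(nD)^{h-1}\cdot\frac{2m}{D^{h-1}}=2M^2\delta N.
$$
There are $\Delta$ paths from each gate, $L/\Delta$ words, and fewer than $h^2/2$ pairs $j<j'$. The number of paths in question is therefore at most $Lh^2M^2\delta N=\eta N$. ∎

Consider a light cell of load $k$. The routing meets at most $kh\le\gamma m$ of its nodes. Since the paths are edge-disjoint, these nodes span at least $k(h-1)$ edges. By Lemma 2.2, there are at least $k(h-1)/(1+\eta)$ of them.

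By Claim 3, at least $(1-\eta)\Delta N$ paths meet at least $h-1$ light cells each. The cells are disjoint, so the size of the routing is at least
$$
(1-\eta)\Delta N\,\frac{(h-1)^2}{1+\eta}=\Delta\,\frac{(1-\eta)^3}{1+\eta}\,\tau.
$$
By (2.1), case (ii) holds. ∎

## 3. APPLICATIONS TO BIPARTITE GRAPHS

Let $G=(A,B;E)$ be a bipartite graph, and let $r:B\to\mathbb Z_+$ and $p_1,\dots,p_t:A\to\mathbb Z_+$ satisfy $p_i(A)=r(B)$ for every $i$. Call $F\subseteq E$ *supporting* if
$$
r(\Gamma_F(X))\ge p_i(X)\qquad\text{for all }X\subseteq A,\ i\in[t]. \tag{3.1}
$$
This is the condition of [9, Section 3], with modular functions on both sides.

An *$i$-plan* is a vector $y:E\to\mathbb Z_+$ whose sum over the edges at $a\in A$ is $p_i(a)$, and whose sum over the edges at $v\in B$ is $r(v)$. By Hall's theorem, applied after replicating the nodes, $F$ is supporting if and only if for every $i$ there is an $i$-plan vanishing outside $F$.

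**THEOREM 3.1.** *Fix positive integers $\ell,t$ with $\ell t\ge2$, and let $0<\varepsilon<1$. The minimum cost of a set satisfying (3.1) is NP-hard to approximate within $\ell t-\varepsilon$, even if $E$ is supporting, the costs are 0 or 1, $r$ takes values in $\{1,\ell\}$, and each $p_i$ takes values in $\{0,1,\ell\}$.*

*If $\ell=1$, one may also require that, for every $i$, the edges of cost 0 contain a matching covering all but one node of $A_i=\{a:p_i(a)=1\}$.*

*Proof.* Take an instance of Theorem 2.1 with $\Delta=\ell t$, and divide the colours into $t$ groups of size $\ell$. To distinguish them from the edges of $G$, we call the edges of the network *arcs*. Let $H$ be the set of arcs, and put
$$
A=\{x^+,x^-:x\in S\}\cup\{z_1,\dots,z_N\}\cup\{e^*:e\in H\},\qquad
B=S\cup\{q_1,\dots,q_N\}\cup H.
$$
Let $r=1$ on $H$ and $r=\ell$ on the rest of $B$. Let $p_i=\ell$ on all nodes $x^+,x^-,z_k$. Let $p_i(e^*)=0$ if the colour of $e$ is in group $i$, and $p_i(e^*)=1$ otherwise. Since $|H|=\Delta|S|$,
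$$
p_i(A)=2\ell|S|+\ell N+(\Delta-\ell)|S|=r(B).
$$

The edges $x^+x$, for $x\in S$, have cost 1. The remaining edges have cost 0, and are as follows.

- Each $x^-$ is joined to $x$, and also to $q_k$ if $x\in Q_k$.
- An arc $e$ with tail $x$ is joined to $e^*$ and to $x^+$.
- An arc with head $x\in S$ is joined to $x^-$.
- An arc with head $z$ is joined to all of $z_1,\dots,z_N$.

**CLAIM 1.** *A pure routing that meets $S$ in $T$ gives a supporting set of cost $|T|$.*

*Proof.* Fix $i$, and consider the $\ell N$ paths whose colours are in group $i$. Let $\lambda(x)\le\ell$ be the number of these paths containing $x$. Put $y(x^+x)=\lambda(x)$ and $y(x^-x)=\ell-\lambda(x)$. For $x\in Q_k$, let $y(x^-q_k)$ be the number of these paths starting at $x$.

Assign the single unit at an arc $e$ as follows. If $e$ is outside group $i$, assign it to $e^*$. If $e$ is in group $i$ but on no path, assign it to $x^+$, where $x$ is its tail. If $e$ is on one of the paths and has head $x\in S$, assign it to $x^-$. Finally, assign the last arc of a path from $Q_k$ to $z_k$.

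The sum of $y$ at each of $x$, $x^+$, and $x^-$ is $\lambda(x)+(\ell-\lambda(x))$, and the sums at $q_k$ and $z_k$ are $\ell$. Thus $y$ is an $i$-plan, and it uses $x^+x$ only if $x\in T$. ∎

In particular $E$ is supporting, since a pure routing exists.

**CLAIM 2.** *A supporting set $F$ gives a routing whose size is at most the cost of $F$.*

*Proof.* Let $y$ be an $i$-plan vanishing outside $F$, and put $\lambda(x)=y(x^+x)$. An arc $e$ outside group $i$ gives its unit to $e^*$, since $e^*$ has no other neighbour. Call an arc of group $i$ *used* if it does not give its unit to $x^+$, where $x$ is its tail.

Exactly $\ell$ arcs of group $i$ leave $x$, so the equation at $x^+$ shows that $\lambda(x)$ used arcs leave $x$. The equation at $x$ gives $y(x^-x)=\ell-\lambda(x)$. The equation at $x^-$ then shows that $\lambda(x)$ is the number of used arcs entering $x$, plus $y(x^-q_k)$ if $x\in Q_k$.

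The network is acyclic, so the used arcs decompose into paths ending at $z$, with $y(x^-q_k)$ of them starting at each $x\in Q_k$. By the equation at $q_k$, there are $\ell$ paths from each gate. Every node $x\in S$ on these paths has $\lambda(x)>0$, and hence $x^+x\in F$. Different groups use different arcs, so the paths of all $t$ groups form the required routing. ∎

The first assertion now follows from Theorem 2.1.

For the second, let $\ell=1$, so that an $i$-plan is a perfect matching between $A_i$ and $B$. Modify $G$ in two ways. Join $z_k$ only to those arcs entering $z$ that end a monochromatic path from $Q_k$. Then add the edges $z_kq_{k+1}$, for $k<N$, at cost 0.

Claim 1 is unaffected. To obtain a matching of cost 0 covering $A_i-z_N$, match $x^-$ to $x$, match $x^+$ to the arc of colour $i$ leaving $x$, match $e^*\in A_i$ to $e$, and match $z_k$ to $q_{k+1}$.

In Claim 2 the used arcs still decompose into paths of colour $i$. There is one from $Q_k$ unless $q_k$ is matched to $z_{k-1}$, and we show that this exception never occurs. Suppose $z_k$ is matched to an arc, as $z_N$ must be. This arc ends one of the paths, and by $(*)$ that path starts in $Q_k$. If $k>1$, it follows that $q_k$ is not matched to $z_{k-1}$, so $z_{k-1}$ is also matched to an arc. Downward induction gives a path from every gate, and Claim 2 remains valid. ∎

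*Proof of Theorem 1.2(b).* Use the edge set $E$ of the graph above as the ground set. For $Y\subseteq E$ define
$$
b(Y)=r(\Gamma_Y(A)),\qquad P_i(Y)=p_i(X_Y),
$$
where $X_Y$ is the set of nodes of $A$ all of whose edges lie in $Y$. Then $b$ is an $\ell$-polymatroid function. Each $P_i$ is fully supermodular, being a nonnegative combination of indicators that $Y$ contains a fixed nonempty set.

We have $b(F\cap Y)\ge r(\Gamma_F(X_Y))$. If $Y$ is the set of edges incident to some $X\subseteq A$, then $X_Y=X$ and equality holds. So $F$ satisfies (1.1) for $b,P_1,\dots,P_t$ exactly when it satisfies (3.1). Taking $F=E$ gives $P_i\le b$, and Theorem 3.1 applies. ∎

**REMARK 1.** This $b$ is linear over every field: give the nodes $v\in B$ independent subspaces of dimension $r(v)$. Thus the threshold 2 for $\ell=2$, $t=1$ holds for linearly represented polymatroids, for which matroid matching is tractable.

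**REMARK 2.** The construction also gives examples that need no complexity assumption. Let $\ell=1$, and start from the game with $n=1$, $D=R\ge1/\delta$, and $\pi_{1,d}(a)=a+d \pmod R$. Its value is $1/R$, so every supporting set costs more than $(t-\varepsilon)\tau$.

For a label $a$, take the paths of colour $i$ that start with label $a$ in all gates. The maps $\pi_{1,d}$ are permutations, so these $R^{h-1}$ families partition $S$. Each gives an $i$-plan as in Claim 1. Consider the vector equal to 1 on the edges of cost 0 and to $R^{1-h}$ on the others. For every $i$, it is an average of incidence vectors of sets supporting $p_i$ alone, and its cost is $\tau$. Hence the intersection of $t$ of the integral polyhedra of [9] can have integrality ratio arbitrarily close to $t$.

## 4. IMPROVING NETWORKS WITH SEVERAL SOURCES

Let $G_1$ be a digraph with sources $s_1,\dots,s_t$, and let $K$ be a positive integer. New edges are offered in *bundles*. A bundle consists of at most $\ell$ parallel edges and has one nonnegative price. The following problems extend Problems A, B, and C of [9]. Paths belonging to different source–target pairs may overlap freely, and we assume that buying all bundles is sufficient.

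**PROBLEM A.** Given a target $u$, buy bundles of minimum total price so that there are $K$ edge-disjoint paths from each source to $u$.

**PROBLEM B.** Do the same, requiring $K$ edge-disjoint paths from each source to every other node.

**PROBLEM C.** With $\ell=1$, require $K$ openly disjoint paths from each source to every other node.

For $t=1$, Problem A is the directed fixed-charge flow problem with integer capacities at most $\ell$.

**THEOREM 4.1.** *Fix positive integers $\ell,t$ with $\ell t\ge2$, where $\ell=1$ for Problem C. Let $0<\varepsilon<1$, and let $K$ be part of the input. Each of the three problems has a polynomial-time $\ell t$-approximation and is NP-hard to approximate within $\ell t-\varepsilon$, even if every bundle has price 1.*

*For $\ell=1$, the hardness holds even if there are no parallel edges and $G_1$ already has $K-1$ openly disjoint paths from each source to every other node.*

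*Proof.* For $\ell=t=1$, all three problems are solvable in polynomial time [9, Section 5]. In general, give each new edge the price of its bundle and solve the problem for each source separately. Each solution costs at most $\ell$ times the optimum. Buying every bundle from which an edge was chosen gives the factor $\ell t$.

For the lower bound, take an instance of Theorem 3.1 and put $K=r(B)$. Let $Z$ be the disjoint union of new sets $Z_v$, for $v\in B$, with $|Z_v|=r(v)$. The nodes of $G_1$ are the sources, the target $u$, and the elements of $A\cup B\cup Z$. Its edges are:

- $p_i(a)$ parallel edges from $s_i$ to each $a\in A$;
- $\ell$ parallel edges from $a$ to $v$ for each edge $av\in E$ of cost 0;
- an edge from each $v\in B$ to each node of $Z_v$;
- an edge from each node of $Z$ to every other node.

For each edge $av\in E$ of cost 1, offer a bundle of $\ell$ edges from $a$ to $v$ at price 1. Identify a purchase with the set $F\subseteq E$ consisting of the corresponding edges and all edges of cost 0.

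Suppose $F$ is supporting. An $i$-plan has entries at most $\ell$, so it gives $K$ edge-disjoint paths of length three from $s_i$ to the $K$ distinct nodes of $Z$. If $\ell=1$, these paths meet only at $s_i$. Given a node $x\ne s_i$, stop at $x$ each path that contains it, and extend each other path by its edge from $Z$ to $x$. This gives $K$ edge-disjoint paths to $x$, which are openly disjoint if $\ell=1$. Thus the purchase is feasible.

Conversely, a feasible purchase for any of the three problems gives $K$ edge-disjoint paths from $s_i$ to $u$. Each of them meets $Z$, and up to its first node in $Z$ it has the form $s_i,a,v,\zeta$ with $a\in A$, $v\in B$, $\zeta\in Z_v$. These initial segments use all $K$ edges leaving $s_i$ and all $K$ edges from $B$ to $Z$. Counting their middle edges gives an $i$-plan vanishing outside $F$. So $F$ is supporting, and Theorem 3.1 gives the lower bound.

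Finally, if $\ell=1$, the matching of size $K-1$ in Theorem 3.1 gives $K-1$ paths in $G_1$ from $s_i$ to $Z$ that meet only at $s_i$. They can be stopped or extended to any other node as above. ∎

For a single target the threshold also holds in undirected graphs. The proof uses padding edges, in the spirit of [12, 13].

**THEOREM 4.2.** *Fix $t\ge2$ and $0<\varepsilon<1$. Given an undirected graph, nodes $s_1,\dots,s_t,u$, an integer $K$, and possible new edges with nonnegative costs, consider adding a cheapest set of edges so that each $s_i$ is joined to $u$ by $K$ openly disjoint paths. This problem has a polynomial-time $t$-approximation. It is NP-hard to approximate within $t-\varepsilon$, even if $K-1$ such paths already exist for each $i$.*

*Proof.* The upper bound follows from $t$ minimum-cost flow computations. For the lower bound, take an instance of Theorem 3.1 with $\ell=1$. Keep its edges of cost 0 and offer those of cost 1. Join $s_i$ to every node of $A_i$, join $u$ to every node of $B$, and put a complete graph on $\{s_1,\dots,s_t,u\}$. Let $K=|B|+t$, which is the degree of $u$.

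The complete graph supplies $t$ openly disjoint paths from $s_i$ to $u$, and a matching of size $k$ between $A_i$ and $B$ supplies $k$ more. So $K-1$ paths exist initially, and a supporting set gives $K$.

Conversely, $K$ openly disjoint paths use every edge at $u$. Each neighbour of $u$ other than $s_i$ is then the last inner node of one path, and appears nowhere else. A path ending with $v,u$, where $v\in B$, therefore has all its other inner nodes in $A$. Since $A$ is stable and $s_i$ has no neighbour in $B$, this path is $s_i,a,v,u$ with $a\in A_i$. These paths give a perfect matching between $A_i$ and $B$. Hence feasible augmentations correspond exactly to supporting sets containing the edges of cost 0. ∎

**REMARK.** When openly disjoint paths are required between all pairs of nodes, Belgi and Nutov [2] give constant-factor approximations for raising the connectivity by one. By Theorem 4.1, unless P = NP, no factor independent of $t$ is possible when the paths are required only from $t$ prescribed sources. Our reductions let $K$ grow with the input, and they leave the best factors for fixed $K$ undetermined.

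## REFERENCES

1. S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, Proof verification and the hardness of approximation problems, *J. ACM* 45:501–555 (1998).
2. A. Belgi and Z. Nutov, Constant-factor approximation algorithms for minimum-cost $k$-node-connectivity augmentation, arXiv:2611.35858 (2026).
3. D. Chakrabarty, C. Chekuri, S. Khanna, and N. Korula, Approximability of capacitated network design, *Algorithmica* 72:493–514 (2015).
4. J. Cheriyan, B. Laekhanukit, G. Naves, and A. Vetta, Approximating rooted Steiner networks, *ACM Trans. Algorithms* 11(2), Article 8 (2014).
5. I. Dinur, V. Guruswami, S. Khot, and O. Regev, A new multilayered PCP and the hardness of hypergraph vertex cover, *SIAM J. Comput.* 34:1129–1146 (2005).
6. G. Even, G. Kortsarz, and W. Slany, On network design problems: fixed cost flows and the covering Steiner problem, *ACM Trans. Algorithms* 1:74–101 (2005).
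7. U. Feige, A threshold of $\ln n$ for approximating set cover, *J. ACM* 45:634–652 (1998).
8. A. Frank, Rooted $k$-connections in digraphs, *Discrete Appl. Math.* 157:1242–1254 (2009).
9. A. Frank and É. Tardos, An application of submodular flows, *Linear Algebra Appl.* 114/115:329–348 (1989).
10. M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.
11. T. Helgason, Aspects of the theory of hypermatroids, in *Hypergraph Seminar*, Lecture Notes in Math. 411, Springer, 1974, pp. 191–213.
12. G. Kortsarz, R. Krauthgamer, and J. R. Lee, Hardness of approximation for vertex-connectivity network design problems, *SIAM J. Comput.* 33:704–720 (2004).
13. Y. Lando and Z. Nutov, Inapproximability of survivable networks, *Theoret. Comput. Sci.* 410:2122–2125 (2009).
14. C. Liao, Q. Chen, B. Laekhanukit, and Y. Zhang, Almost tight approximation hardness for single-source directed $k$-edge-connectivity, arXiv:2202.13088 (2022).
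15. M. S. Pinsker, On the complexity of a concentrator, in *Proceedings of the 7th International Teletraffic Congress*, Stockholm, 1973.
16. R. Raz, A parallel repetition theorem, *SIAM J. Comput.* 27:763–803 (1998).
17. A. Schrijver, Supermodular colourings, in *Matroid Theory* (L. Lovász and A. Recski, Eds.), North-Holland, 1985.
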